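# Exceptional Parameters: Efficient Estimation in Multiple Index Models with Rough Links and Densities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a multiple index model, the conditional mean of an outcome is an unknown link function of $d$ indices. Estimating the index parameters at the rate $\sqrt N$ requires removing the bias due to the link, and existing methods pay for additional indices with additional derivatives. Ichimura and Lee (1991) use higher order kernels. Shen and Klein (2017, 2024) obtain asymptotic normality for any $d$ from regular kernels and optimal windows. Their 2017 conditions ask for at least $d+3$ derivatives of both the link and the index density.

With only two derivatives of the link, Hristache et al. (2001) reach the parametric rate for $d\le3$. Dalalyan, Juditsky and Spokoiny (2008) reach it up to logarithms for $d\le4$. Results for arbitrary $d$ and rough links assume that the regressor distribution has a special form (Li, 1991) or is known (Yuan et al., 2023).

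We show that the additional derivatives are needed only on a thin set of parameter values, and we determine how thin. The model is

$$E(Y\mid X,Z)=M(X+Z\theta_0),\qquad \theta_0\in\mathbb R^p,$$

where $X\in\mathbb R^d$ is continuous and $Z$ is a $d\times p$ matrix of continuous or discrete regressors. We assume known bounds on the regressors, the link, its slope, and the conditional variance and its reciprocal. The density of $X$ given $Z$ is unknown and locally bounded away from zero. It need not be continuous.

Suppose first that $Z$ has rank $d$, and that $M$ has Hölder smoothness $s\ge1$. Hold the link and the regressor distribution fixed. Among interior parameter values that are identified and have nonsingular information, we prove the following.

- One estimator, which does not use $s$, is asymptotically normal and semiparametrically efficient outside a set of Hausdorff dimension at most $p-2s$. If $2s>d$, the set is empty.
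- If $2s<d$, this dimension cannot be reduced. For every estimator there is a link and a regressor distribution under which it fails to be $\sqrt N$-consistent on a set of dimension at least $p-2s$.

A Lipschitz link is therefore enough for efficiency at almost every such parameter value, whatever the number of indices. Below $s=d/2$, each derivative removes exactly two dimensions from the exceptional set. If $Z$ is only known to have rank at least $\gamma\ge1$, the sharp dimension for $2s<d$ becomes $\min\{p,\;p-2s+d-\gamma\}$.

Several earlier ideas enter. Ritov and Bickel (1990) showed that information bounds can be unattainable, and Robins and Ritov (1997) traced such failures to alignment between a rough design and the regression function. Aronow and Lopatto (2026) give recent worst-case results for variance estimation under rough designs. Our lower bound builds on the inductive perturbations of Ritov and Bickel and the mixtures of Robins et al. (2009).

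Our weights follow the balancing approach of Zubizarreta (2015) and Hirshberg and Wager (2021). Averaging an integration error over shifts is familiar from Cranley and Patterson (1976). Statements about most projections appear in Hall and Li (1993), and dimension bounds for exceptional projections in Peres and Schlag (2000). The new step is to balance at all parameter values jointly, in a way that limits the number of places where any single link can cause bias.

Section 2 explains the estimator. Section 3 defines it and states the theorems, Section 4 gives an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Estimator

Write $V_t=X+Zt$ and $V=V_{\theta_0}$. Let $\varepsilon=Y-M(V)$, and let $P_n$ denote an average over $n$ observations. For weights $u_i(t)\in\mathbb R^p$,

$$P_n[u(t)Y]=P_n[u(t)\{M(V)-M(V_t)\}]+P_n[u(t)\varepsilon]+P_n[u(t)M(V_t)].\tag{1}$$

The first term is nearly linear in $\theta_0-t$, the second is noise, and the third is the bias. Ideal weights have mean zero given $V_t$. This is the residual property, due to Newey, that Klein and Shen (2010) and Shen and Klein (2017) use as a bias control. When the density is rough, the ideal weights cannot be estimated accurately, so we constrain the bias directly.

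Consider a component of $M$ with frequency $2^j$ and amplitude $2^{-js}$. At a fixed $t$, the natural bound on its worst-case bias is of order $2^{j(d/2-s)}/\sqrt n$. This is where the number of indices enters.

However, one function cannot be the worst case at many values of $t$. If $z$ has rank $d$, the map that sends $f$ to the function $t\mapsto f(x+zt)$ is bounded in $L^2$. An average of independent, centered, bounded operators has norm of order $n^{-1/2}$, up to a logarithm of the dimension. Hence the mean over $t$ of the squared bias can be held to $2^{-2js}/n$, up to logarithms, for all links at once. Among the $2^{jp}$ parameter cubes of side $2^{-j}$, only about $2^{j(p-2s)}$ then carry a bias that matters.

We choose the weights to minimize a variance criterion subject to bounds of this kind. We then solve $P_n[u(t)Y]=0$ by Newton steps on successively finer grids, a repeated form of Le Cam's discretization.

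## 3 Large Sample Results

### 3.1 Definitions and Notation

Let $W=(X,Z)$ have distribution $P$, and let $\sigma^2(W)=E(\varepsilon^2\mid W)$. The parameter set $\Theta\subset\mathbb R^p$ is compact with nonempty interior. The constant $L>1$ and the integer $\gamma\ge1$ of Section 3.2 are known. We write $\dim$ for Hausdorff dimension, and $C,c$ for positive constants that do not depend on the sample size.

**D1) Smoothness.** For $s\ge1$ put $k=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the Lipschitz constant of $f$, the sup norms of its derivatives of orders $0$ to $k$, and the $(s-k)$-Hölder constants of its derivatives of order $k$.

**D2) Information.** Let $D=Z'\nabla M(V)$. Under the assumptions below $V$ has a density, so $D$ exists almost surely. Define

$$\pi(V)=\frac{E(\sigma^{-2}D\mid V)}{E(\sigma^{-2}\mid V)},\qquad A=\frac{D-\pi(V)}{\sigma^2},\qquad \mathcal I=E(\sigma^2AA')=E(AD').$$

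Then $E(A\mid V)=0$. The efficient score is $A\varepsilon$, and $\mathcal I^{-1}$ is the usual efficiency bound (Newey and Stoker, 1993; Ma and Zhu, 2014).

Call $\theta_0$ *regular* if it is interior to $\Theta$, $\mathcal I$ is nonsingular, and no other $t\in\Theta$ satisfies $f(V_t)=M(V)$ almost surely for a Lipschitz $f$. Nonsingularity means that no nonzero linear combination of $D$ is a function of $V$.

**D3) Samples.** Let $\mathcal N=\{\lfloor e^{\sqrt k}\rfloor:k\ge1\}$, and let $n$ be its largest element with $n+\sqrt n\le N$. Then $n/N\to1$. The first $n$ observations form the main sample, with average $P_n$ and norm $\|f\|_n^2=P_n|f|^2$. The others form the pilot sample, with average $\tilde P$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm, and set

$$\ell=\lceil\log n\rceil,\quad \tau=n^{-1/2}\ell^{-2},\quad j_0=\lceil\sqrt\ell\,\rceil,\quad k_0=\lceil\log_2\ell\rceil,\quad k_1=\lceil\tfrac12\log_2n\rceil.$$

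**D4) Test Functions.** Let $\mathcal V$ be a cube containing $x+zt$ whenever $|x|,|z|\le L$ and $t$ is within distance 2 of $\Theta$. Let $\mathcal T_j$ be the real trigonometric polynomials of degree at most $2^j$ in each variable, with period twice the side of $\mathcal V$. Let $\mathcal Q_j$ be the dyadic cubes of side $2^{-j}$ in $\mathbb R^p$.

**D5) Pilot.** Let $(\tilde\theta,\tilde M)$ minimize $\tilde P(Y-f(V_t))^2$ over $t\in\Theta$ and functions $f$ on $\mathcal V$ with $\|f\|_1\le L$ in the sense of D1). Let $\tilde\varepsilon$ be the residual. With $e_k$ the $k$th unit vector, let $\tilde D$ have coordinates $\ell\{\tilde M(V_{\tilde\theta+e_k/\ell})-\tilde M(V_{\tilde\theta})\}$.

Fix an enumeration of the pairs $(\nu,a)$ of rational-valued dyadic step functions of $w$ with $1/L\le\nu\le L$, $a\in\mathbb R^p$ and $|a|\le L^2$. Among the first $\ell$ pairs, let $(\hat\nu,\hat a)$ minimize $\tilde P[(\nu-\tilde\varepsilon^2)^2+|a-\tilde D|^2]$.

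**D6) Weights.** A *triple* $(\nu,a,t^*)$ consists of one of the first $\ell$ pairs and a point $t^*\in2^{-k_0}\mathbb Z^p$ within distance 1 of $\Theta$. There are $O(\ell^{p+1})$ triples. Given a triple, let

$$\mathcal G=\{t\in2^{-k_1}\mathbb Z^p:|t-t^*|\le\ell^{-1/2}\}.$$

For an array $u=(u_i(t):i\le n,\ t\in\mathcal G)$ of vectors in $\mathbb R^p$, define

$$B_j(t,f)=\big(|P_n[u(t)f(V_t)]|-2^j\tau\big)_+.$$

The array is *feasible* if the following inequalities hold for all $f$ with $\|f\|_\infty\le1$:

$$\max_{t\in\mathcal G}|P_n[u(t)f(V_t)]|\le\tau,\qquad f\in\mathcal T_{j_0};\tag{2}$$

$$n\sum_{Q\in\mathcal Q_j}\max_{t\in Q\cap\mathcal G}B_j(t,f)^2\le\ell^32^{j(p+d-\gamma)},\qquad f\in\mathcal T_j,\ j_0<j\le\ell;\tag{3}$$

$$n\max_{t\in\mathcal G}B_j(t,f)^2\le\ell^32^{jd},\qquad f\in\mathcal T_j,\ j_0<j\le\ell.\tag{4}$$

An empty maximum is zero. The feasible set is closed and convex, and it contains $0$. The weights of the triple minimize

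$$\max_{t\in\mathcal G}P_n[\nu|u(t)|^2-2u(t)'a]$$

over this set, with ties resolved by minimum Euclidean norm. For each triple, the weights depend only on $W_1,\dots,W_n$.

**D7) Recursion.** Let $[t]_k$ be a nearest point to $t$ in $2^{-k}\mathbb Z^p$. Put $t_{k_0}=[\tilde\theta]_{k_0}$, and let $\hat u$ be the weights of $(\hat\nu,\hat a,t_{k_0})$. With $\hat{\mathcal I}=P_n[\hat\nu\,\hat u(t_{k_0})\hat u(t_{k_0})']$, define

$$\hat\theta_{k+1}=t_k+\hat{\mathcal I}^{-1}P_n[\hat u(t_k)Y],\qquad t_{k+1}=[\hat\theta_{k+1}]_{k+1},\qquad k_0\le k\le k_1.$$

The estimator is $\hat\theta=\hat\theta_{k_1+1}$. If any step is undefined, set $\hat\theta=\tilde\theta$.

### 3.2 Assumptions

**A1)** The observations $(Y_i,W_i)$ are i.i.d., with $E(Y\mid W)=M(X+Z\theta_0)$ and $1/L\le\sigma^2(W)\le L$.

**A2)** The link is defined on $\mathbb R^d$, with $\|M\|_1\le L$ and $\|M\|_s<\infty$ for some $s\ge1$.

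**A3)** The regressors satisfy $|X|,|Z|\le L$, and $X$ has a conditional density $g(x\mid z)$. For $P$-almost every $(x,z)$, the function $g(\cdot\mid z)$ is bounded away from zero on some neighborhood of $x$.

**A4)** The rank of $Z$ is at least $\gamma$ almost surely.

The neighborhoods and lower bounds in A3) are unknown and need not be uniform.

### 3.3 Main Theorems

Put $\kappa=p-2s+d-\gamma$.

**Theorem 1 (Asymptotic Normality).** Let $(P,M)$ satisfy A2)–A4). There is a set $\mathcal E\subset\mathbb R^p$, determined by $(P,M)$, with the following properties.

a) If $2s\le d$, then $\dim\mathcal E\le\kappa$. If $2s>d$, then $\mathcal E$ is empty.

b) Under A1), at every regular $\theta_0\notin\mathcal E$, we have $\hat{\mathcal I}\to_p\mathcal I$ and

$$\sqrt N(\hat\theta-\theta_0)=\mathcal I^{-1}\frac1{\sqrt N}\sum_{i=1}^NA_i\varepsilon_i+o_p(1)\ \to_d\ N(0,\mathcal I^{-1}).$$

In particular, $\mathcal E$ has Lebesgue measure zero whenever $2s>d-\gamma$.

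For the lower bound, let $Z$ be uniform on a set $\{z_0,\dots,z_m\}$ of matrices of rank $\gamma$ such that

$$\bigcap_{k=1}^m\ker(z_k-z_0)=\{0\},\qquad z_1\beta=\dots=z_m\beta\ \text{ for some unit vector }\beta.\tag{5}$$

Such a set exists for every $1\le\gamma\le\min(p,d)$. Let $z_0$ have a $\gamma\times\gamma$ identity in its upper left corner and zeros elsewhere. Take the other matrices to be $-z_0$ and $-z_0+e_1e_k'$ for $\gamma<k\le p$, and take $\beta=e_1$.

**Theorem 2 (Lower Bound).** Let $1\le s<d/2$, and let $Z$ be as in (5). Let $\varepsilon$ be standard normal and independent of $W$, and let $L$ exceed a constant determined by $\Theta$ and the $z_k$. For every sequence of estimators $\bar\theta_N$, there are $(P,M)$ satisfying A2)–A4), a compact set $F\subset\Theta$, and integers $N_k\to\infty$ such that:

a) Every point of $F$ is regular, and $\dim F\ge\min(p,\kappa)$.

b) At every $\theta_0\in F$, $\ \sqrt{N_k}\,|\bar\theta_{N_k}-\theta_0|\to\infty$ in probability.

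c) The conditional density of $X$ lies between $1/2$ and $2$ times the uniform density on a fixed cube.

Together the theorems identify the best possible exceptional dimension.

**Corollary.** Let $1\le s<d/2$ and $1\le\gamma\le\min(p,d)$. Take standard normal errors and $L$ sufficiently large. With the maximum over $(P,M)$ satisfying A2)–A4),

$$\min_{\bar\theta}\ \max_{(P,M)}\ \dim\{\text{regular }\theta_0:\ \bar\theta\text{ is not }\sqrt N\text{-consistent at }\theta_0\}=\min\{p,\ p-2s+d-\gamma\}.$$

The estimator in D7) attains the minimum for all these $s$ simultaneously.

The order of the quantifiers matters. The link and the regressor distribution are arbitrary, but they are held fixed as $\theta_0$ varies. The set $\mathcal E$ is unknown, and the convergence in Theorem 1 is not claimed to be uniform.

## 4 An Example

Consider $E(Y\mid X,\zeta)=M(X+\theta_0\zeta)$, where $\zeta\in\mathbb R^q$ and $\theta_0$ is an unrestricted $d\times q$ matrix. Here $p=dq$, and $\gamma=d$ as soon as $\zeta\ne0$ almost surely. Condition (5) holds when $\zeta$ takes $q+1$ nonzero, affinely independent values. For $2s<d$, the dimension $p-2s$ is thus sharp within this model.

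Regularity is a mild requirement. Suppose $(X,\zeta)$ has a density that is positive on an open set and zero elsewhere, and that $E[\nabla M(V)\nabla M(V)']$ is nonsingular. If $f(X+t\zeta)=M(V)$, differentiating along the level sets of $X+t\zeta$ gives $\nabla M(V)'(\theta_0-t)=0$, so $t=\theta_0$. If $\nabla M(V)'H\zeta$ is a function of $V$ for a matrix $H$, then $\nabla M(V)'H=0$, because $\zeta$ has a density given $V$. Hence $H=0$, and an interior $\theta_0$ is regular.

The indices in the experiments of Shen and Klein (2017) have this form with $d=3$ and $q=1$. Table 1 takes $q=1$ and bounded regressors. Their theorem covers every parameter value, while ours excludes $\mathcal E$ and uses no derivatives of the density.

**Table 1. Smoothness requirements and worst-case exceptional dimensions**

| $d=p$ | Derivatives of link and density in Shen and Klein (2017), optimal window | $\dim\mathcal E$ for $s=1$ | $\dim\mathcal E$ for $s=2$ |
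|---|---|---|---|
| 3 | 6 | 1 | $\mathcal E$ empty |
| 5 | 8 | 3 | 1 |
| 10 | 14 | 8 | 6 |

## 5 Conclusions

Under A1)–A4) with $Z$ of rank $d$, the efficiency bound is attained at almost every regular parameter value with a Lipschitz link and no smoothness of the density. Below $d/2$ derivatives, the smoothness of the link determines the worst-case dimension of the unavoidable exceptional set, which is $p-2s$.

The estimator is a theoretical construction. Its weights solve a convex program with infinitely many constraints, and we make no claim about computation or finite sample performance. At the boundary $2s=d$, we have proved only the upper bound $p-\gamma$.

## References

[1] Aronow, P. M., and P. Lopatto (2026): "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

[2] Ball, K., E. Carlen, and E. Lieb (1994): "Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms," *Inventiones Mathematicae*, 115, 463-482.

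[3] Cranley, R., and T. Patterson (1976): "Randomization of Number Theoretic Methods for Multiple Integration," *SIAM Journal on Numerical Analysis*, 13, 904-914.

[4] Dalalyan, A., A. Juditsky, and V. Spokoiny (2008): "A New Algorithm for Estimating the Effective Dimension-Reduction Subspace," *Journal of Machine Learning Research*, 9, 1647-1678.

[5] Hall, P., and K.-C. Li (1993): "On Almost Linearity of Low Dimensional Projections from High Dimensional Data," *Annals of Statistics*, 21, 867-889.

[6] Hirshberg, D., and S. Wager (2021): "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206-3227.

[7] Hristache, M., A. Juditsky, J. Polzehl, and V. Spokoiny (2001): "Structure Adaptive Approach for Dimension Reduction," *Annals of Statistics*, 29, 1537-1566.

[8] Ichimura, H., and L.-F. Lee (1991): "Semiparametric Least Squares Estimation of Multiple Index Models: Single Equation Estimation," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

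[9] Klein, R., and C. Shen (2010): "Bias Corrections in Testing and Estimating Semiparametric, Single Index Models," *Econometric Theory*, 26, 1683-1718.

[10] Lewbel, A. (2000): "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables," *Journal of Econometrics*, 97, 145-177.

[11] Li, K.-C. (1991): "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316-327.

[12] Ma, Y., and L. Zhu (2014): "On Estimation Efficiency of the Central Mean Subspace," *Journal of the Royal Statistical Society, Series B*, 76, 885-901.

[13] Mattila, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

[14] Newey, W., and T. Stoker (1993): "Efficiency of Weighted Average Derivative Estimators and Index Models," *Econometrica*, 61, 1199-1223.

[15] Peres, Y., and W. Schlag (2000): "Smoothness of Projections, Bernoulli Convolutions, and the Dimension of Exceptions," *Duke Mathematical Journal*, 102, 193-251.

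[16] Ritov, Y., and P. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925-938.

[17] Robins, J., and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285-319.

[18] Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305-1321.

[19] Shen, C., and R. Klein (2017): "Recursive Differencing: Bias Reduction with Regular Kernels," Working Paper 2017-01, Department of Economics, Rutgers University.

[20] Shen, C., and R. Klein (2024): "Recursive Differencing for Estimating Semiparametric Models," *Econometric Theory*, 40.

[21] Yuan, G., M. Xu, S. Kpotufe, and D. Hsu (2023): "Efficient Estimation of the Central Mean Subspace via Smoothed Gradient Outer Products," arXiv:2312.15469.

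[22] Zubizarreta, J. (2015): "Stable Weights that Balance Covariates for Estimation with Incomplete Outcome Data," *Journal of the American Statistical Association*, 110, 910-922.

## 6 Appendix

Lemmas 1–6 show that the weights converge to $A$ at every regular parameter value. The exceptional set arises only from the bias term in (1). Lemma 7 supplies one stage of the construction for Theorem 2.

### 6.1 Proofs of Main Theorems

**Proof of Theorem 1.** Multiply $M$ by a smooth cutoff equal to one on $\mathcal V$, and extend it periodically. Jackson's approximation theorem gives $M^{(j)}\in\mathcal T_j$ and a constant $C_M$ such that, with $M_j=M^{(j)}-M^{(j-1)}$,

$$\|M^{(j)}\|_\infty\le C_M,\qquad \sup_{\mathcal V}|M-M^{(j)}|\le C_M2^{-js},\qquad\|M_j\|_\infty\le C_M2^{-js}.$$

For a), fix $n\in\mathcal N$ and $j_0<j\le\ell$. Call $Q\in\mathcal Q_j$ *bad* if the weights of some triple satisfy

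$$|P_n[u(t)M_j(V_t)]|>(C_M+1)\tau\quad\text{for some }t\in Q\cap\mathcal G.$$

Put $f=2^{js}M_j/C_M$. Since $s\ge1$, such a $t$ has $B_j(t,f)>2^{js}\tau/C_M$. By (3), each triple therefore produces at most $C\ell^72^{j\kappa}$ bad cubes. Summing over triples, at most $C\ell^{2p+8}2^{j\kappa}$ cubes of $\mathcal Q_j$ lie within distance $\ell2^{-j}$ of a bad cube. This holds for every realization of the regressors.

Call $Q\in\mathcal Q_j$ *suspect* at $n$ if it lies within that distance of a bad cube with probability greater than $\ell^{-2}$. This probability depends only on $(P,M)$. Taking expectations in the preceding count shows that at most $C\ell^{2p+10}2^{j\kappa}$ cubes are suspect. Let $\mathcal E$ be the set of points that belong to a suspect cube for infinitely many $n\in\mathcal N$.

Suppose $2s\le d$, so that $\kappa\ge0$, and let $\alpha>\kappa$. Each value of $\ell$ corresponds to $O(\ell)$ elements of $\mathcal N$. The $\alpha$th powers of the diameters of all suspect cubes therefore sum to at most

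$$C\sum_\ell\ell^{2p+11}\sum_{j>\sqrt\ell}2^{-j(\alpha-\kappa)}<\infty.$$

Every tail of this family covers $\mathcal E$, so $\dim\mathcal E\le\alpha$. If $2s>d$, then by (4) a bad cube requires $2^{j(2s-d)}\le C\ell^7$. This is impossible for $j>j_0$ and large $n$, so $\mathcal E$ is empty.

For b), let $\theta_0\notin\mathcal E$ be regular. For large $n$, with probability at least $1-1/\ell$, there is no $j\in(j_0,\ell]$ for which $\theta_0$ is within $\ell2^{-j}$ of a bad cube of $\mathcal Q_j$. Work on this event, take $t\in\mathcal G$, and write

$$M=M^{(j_0)}+\sum_{j_0<j\le\ell}M_j+(M-M^{(\ell)}).$$

By (2), the first term contributes at most $C_M\tau$ to the bias at $t$. If $\ell2^{-j}\ge|t-\theta_0|$, the cube containing $t$ is not bad, so $M_j$ contributes at most $(C_M+1)\tau$. The other terms have total sup norm at most $C(|t-\theta_0|/\ell+2^{-\ell})$ on $\mathcal V$, and $\|\hat u(t)\|_n\le C$ by Lemma 6. Since $2^{-\ell}\le n^{-2/3}$,

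$$|P_n[\hat u(t)M(V_t)]|\le C\ell^{-1}(n^{-1/2}+|t-\theta_0|)\qquad\text{for all }t\in\mathcal G.\tag{6}$$

Fix $K\ge4\sqrt p$. Consider the pairs $(k,t)$ with $k_0\le k\le k_1$, $t\in2^{-k}\mathbb Z^p$ and $|t-\theta_0|\le K2^{-k}$. There are $O(1)$ points for each $k$. By Lemma 5, they all lie in $\mathcal G$ with probability tending to one. With $S_n=P_n[A\varepsilon]$, we claim that uniformly over these pairs

$$P_n[\hat u(t)Y]=\mathcal I(\theta_0-t)+S_n+o_p(2^{-k}).\tag{7}$$

Let $\epsilon_n=\max_{\mathcal G}\|\hat u(t)-A\|_n$, which is $o_p(1)$ by Lemma 6. Replacing $\hat u(t)$ by $A$ in the first term of (1) costs at most $C\epsilon_n|t-\theta_0|$. Next,

$$\sup_{0<|t-\theta_0|\le r}\frac{|M(V_t)-M(V)-D'(t-\theta_0)|}{|t-\theta_0|}$$

is bounded and tends to zero almost surely as $r\to0$. Also $P_n[AD']\to_p\mathcal I$. The first term of (1) is therefore $\mathcal I(\theta_0-t)+o_p(2^{-k})$, uniformly.

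For the second term, condition on the pilot sample and all regressors. The conditional mean of

$$\sum_{(k,t)}4^k\,|P_n[(\hat u(t)-A)\varepsilon]|^2$$

is at most $C\epsilon_n^24^{k_1}/n\le C\epsilon_n^2$. The third term is covered by (6). This proves (7).

Lemma 6 gives $\hat{\mathcal I}\to_p\mathcal I$. Thus, whenever $|t_k-\theta_0|\le K2^{-k}$,

$$\hat\theta_{k+1}-\theta_0=\mathcal I^{-1}S_n+o_p(2^{-k})$$

uniformly in $k$. For large $K$, the event $|\mathcal I^{-1}S_n|\le K2^{-k_1}/4$ has probability arbitrarily close to one. On this event, allowing for rounding, the display gives $|t_{k+1}-\theta_0|\le K2^{-k-1}$. Lemma 5 starts the induction. At $k=k_1$ we obtain $\hat\theta-\theta_0=\mathcal I^{-1}S_n+o_p(n^{-1/2})$. Since $n/N\to1$, b) follows. ∎

**Proof of Theorem 2.** Let $\mathcal X$ be a cube with integer vertices that contains $[-1,1]^d-z_kt$ for all $k$ and all $t\in\Theta$. Given $Z\ne z_0$, let $X$ be uniform on $\mathcal X$. Given $Z=z_0$, let it have a density $g$ on $\mathcal X$, which we now construct together with $M$.

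Start from the uniform density $g_0$. Take $M_0\in C_c^\infty$ equal to $|v|^2/2$ on a ball containing all index values. Let $\mu_0$ be a probability measure with a continuous density supported in the interior of $\Theta$. Choose positive $\rho_k$ increasing strictly to $\min(\gamma,d-2s)$. Then $\alpha_k=p-\gamma+\rho_k$ increases to $\min(p,\kappa)$. Write

$$I_\alpha(\mu)=\iint|t-t'|^{-\alpha}\,d\mu(t)\,d\mu(t').$$

At stage $k$, put $\eta_k=1/8$ if $k=1$ and $\eta_k=\eta_{k-1}/(2N_{k-1})$ otherwise. Apply Lemma 7 to $(g_{k-1},M_{k-1})$ with $\eta=\eta_k$ and $\rho=\rho_k$. In the notation of that lemma, let $\mu'=\lambda^{-1}1_U\,\mu_{k-1}$.

The function $\lambda^{-1}1_U$ is periodic with mean one and period $H\to0$, and $\mu_{k-1}$ has a continuous density. Hence $\mu'\to\mu_{k-1}$ weakly as $N\to\infty$.

A ball of radius $r\le1$ has $\mu'$-measure at most $Cr^p$ if $r\ge H$. The bound is $Cr^{p-\gamma}h^{\rho_k}$ if $h\le r\le H$, and $Cr^ph^{\rho_k-\gamma}$ if $r\le h$. All three are at most $Cr^{\alpha_k}$. For $\alpha<\alpha_k$, the part of $I_\alpha(\mu')$ near the diagonal is therefore uniformly small, and $I_\alpha(\mu')\to I_\alpha(\mu_{k-1})$.

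For the pair $(g,M)$ supplied by the lemma, consider

$$O=\{\theta\in U:\ \mathrm{Pr}_{\theta,g,M}(\sqrt N|\bar\theta_N-\theta|\le1/\eta_k)<\eta_k\}.$$

This set is open, because the law of the sample is continuous in $\theta$ in total variation. Lemma 7 and Markov's inequality give $\mu'(O^c)\to0$.

Fix a large $N_k\ge k$, and call the resulting pair $(g_k,M_k)$. Let $\mu_k$ be $\mu'$ multiplied by a continuous cutoff, with values in $[0,1]$ and compact support in $O$. We can arrange that

- $\|M_k-M_{k-1}\|_s\le\eta_k$;
- the mass of $\mu_k$ is at least that of $\mu_{k-1}$ minus $2^{-k-1}$;
- $I_{\alpha_i}(\mu_k)\le I_{\alpha_i}(\mu_{k-1})+2^{-k}$ for all $i<k$.

Let $F$ be the intersection of the nested supports of the $\mu_k$. A weak limit point of the $\mu_k$ is carried by $F$ and has mass at least $1/2$. Each $I_{\alpha_i}(\mu_i)$ is finite since $\alpha_i<p$, so by lower semicontinuity the limit has finite $\alpha_i$-energy for every $i$. A set carrying a nonzero measure of finite $\alpha$-energy has dimension at least $\alpha$ (Mattila, 1995, Chapter 8). Hence $\dim F\ge\min(p,\kappa)$.

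Since $\sum\eta_k\le1/4$, the $g_k$ converge uniformly to a density $g$ satisfying c). The $M_k$ converge to a link $M$ with $\|M-M_0\|_s\le1/4$. Replacing $(g_k,M_k)$ by $(g,M)$ changes the law of $N_k$ observations by at most $CN_k\eta_{k+1}\le C\eta_k$ in total variation. This proves b).

It remains to check regularity. If $f(V_t)=M(V)$ almost surely, then by continuity $M(v+z_k(\theta_0-t))$ does not depend on $k$ for $v\in[-1,1]^d$. Put $y=(z_k-z_0)(\theta_0-t)$. The difference between the $k$th and $0$th of these functions is $y'v$ plus a constant, with error at most $|y|/4$. If $y\ne0$, it cannot vanish at both points $v=\pm y/|y|$. So $y=0$ for all $k$, and (5) gives $t=\theta_0$.

Similarly, if $b'D$ is a function of $V$, then $\nabla M(v)'(z_k-z_0)b=0$ almost everywhere on $[-1,1]^d$. Since $|\nabla M(v)-v|\le1/4$ there, $(z_k-z_0)b=0$ for all $k$, and $b=0$. ∎

### 6.2 Intermediate Lemmas and Proofs

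The first two lemmas are standard.

**Lemma 1 (Sums of Operators).** Let $U_1,\dots,U_n$ be independent, mean zero linear maps from an $r$-dimensional Hilbert space to a separable Hilbert space. If their operator norms are at most $b$, then $E\|\sum_iU_i\|^2\le Cb^2n\log(2r)$.

**Proof.** For the Schatten norm of order $q\ge2$, Ball, Carlen and Lieb (1994) give

$$\tfrac12\big(\|S+T\|_q^2+\|S-T\|_q^2\big)\le\|S\|_q^2+(q-1)\|T\|_q^2.$$

Symmetrization and iteration yield $E\|\sum U_i\|_q^2\le4(q-1)\sum E\|U_i\|_q^2$. Take $q=2+\log r$, so that $\|U\|\le\|U\|_q\le e\|U\|$. ∎

**Lemma 2 (Uniform Convergence).** Let $\mathcal F$ be a uniformly bounded class whose sup norm covering numbers at radius $\epsilon<1$ are at most $\exp(C\epsilon^{-d})$. If $E\zeta^2<\infty$, then

$$\sup_{f\in\mathcal F}|P_n[\zeta f]-E[\zeta f]|=O_p(n^{-1/(d+2)}).$$

This applies to the functions $f(V_t)$, with $f$ in a bounded Lipschitz ball on $\mathcal V$ and $t$ within distance 2 of $\Theta$.

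**Proof.** Pass to an $\epsilon$-net, symmetrize, and use the maximal inequality for finitely many sub-Gaussian variables. The expected supremum is at most $C(\epsilon+\epsilon^{-d/2}n^{-1/2})$. Take $\epsilon=n^{-1/(d+2)}$. ∎

In Lemmas 3–6 we assume A1)–A4) and fix a regular $\theta_0$. We first construct instruments that have the residual property and are smooth in $t$, even though $g$ is rough. They use inverse density weighting, as in Lewbel (2000), and appear only in the proofs.

An *elementary instrument* has the form

$$A_t^\circ=\phi(V_t)\chi(Z)/g_\epsilon,\qquad g_\epsilon=\max\{g(X\mid Z),\epsilon\},$$

where $\epsilon>0$, $\phi\in C_c^\infty$, and $\chi$ is bounded with $E\chi(Z)=0$. Whenever $\chi(z)\ne0$, we require two things. The matrix $z$ must have a $\gamma\times\gamma$ minor of absolute value at least $\epsilon$. Also, $g(v-z\theta_0\mid z)\ge\epsilon$ for almost all $v$ within $\epsilon$ of the support of $\phi$. A *smooth instrument* is a vector whose coordinates are finite sums of elementary ones.

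Let $\Theta_*\subset\Theta$ be a sufficiently small cube centered at $\theta_0$. Suppose that $\varphi$ is bounded and supported within $\epsilon/2$ of the support of $\phi$, and that $\bar\chi$ is bounded and vanishes where $\chi$ does. A change of variables gives

$$E[\varphi(V_t)\bar\chi(Z)/g_\epsilon]=E[\bar\chi(Z)]\int\varphi,\qquad t\in\Theta_*.\tag{8}$$

In particular, $E(A_t^\circ\mid V_t)=0$ for $t\in\Theta_*$.

**Lemma 3 (Approximation).** There are smooth instruments with $\|A^\circ_{\theta_0}-A\|_P$ arbitrarily small.

**Proof.** Treat one coordinate of the bounded vector $A$. Let $G$ be the set of $(x,z)$ such that $z$ has a $\gamma\times\gamma$ minor of absolute value at least $\epsilon$, $g(x\mid z)\le1/\epsilon$, and $g(\cdot\mid z)\ge\epsilon$ almost everywhere within $2\epsilon$ of $x$. Then $P(G)\to1$ as $\epsilon\to0$. With $0/0=0$, put

$$A_\epsilon=1_G\{A-E(1_GA\mid V)/E(1_G\mid V)\}.$$

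We have $E(A_\epsilon\mid V)=0$ and $|A_\epsilon|\le2\|A\|_\infty$. Since $E(A\mid V)=0$, also $E|A_\epsilon-A|\le2\|A\|_\infty P(G^c)$. It therefore suffices to approximate $A_\epsilon$.

Let $\Psi(v,z)=g(v-z\theta_0\mid z)A_\epsilon(v-z\theta_0,z)$. This function is bounded with bounded support, and $E\Psi(v,Z)=0$ for almost every $v$. Partition $\mathbb R^d$ into equal cubes $R$ of diameter less than $\epsilon$. Let $\chi_R(z)$ be the average of $\Psi(\cdot,z)$ over $R$, and let $\phi_R$ be a smooth approximation to $1_R$ supported in $R$. Each $\phi_R(V_t)\chi_R(Z)/g_\epsilon$ is elementary.

For fine partitions and close approximations, $\sum_R\phi_R\chi_R$ is close to $\Psi$ in $L^2(dv\,dP_Z)$. Moreover $A_\epsilon=\Psi(V,Z)/g_\epsilon$ and $g/g_\epsilon^2\le1/\epsilon$. The corresponding instrument is thus close to $A_\epsilon$ in $L^2(P)$. ∎

The next lemma is the main step in the upper bound. It makes a smooth instrument feasible by one differencing step with a regular kernel.

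**Lemma 4 (Feasibility).** For each smooth instrument there are random weights $u^\circ(t)$ such that

$$\sup_{|t-\theta_0|\le2\ell^{-1/2}}\|u^\circ(t)-A^\circ_{\theta_0}\|_n=o_p(1).$$

With probability tending to one, they are feasible for every $t^*$ with $|t^*-\theta_0|\le\ell^{-1/2}$.

**Proof.** The bounds below are preserved under finite sums, so take one elementary instrument with $E|\chi|>0$. Put $F_f(t)=P_n[A_t^\circ f(V_t)]$. Equip $\mathcal T_j$ with the $L^2$ norm over one period.

*Operator bound.* Fix $(x,z)$ with $\chi(z)\ne0$. Split $v=(v',v'')$, where $v'$ corresponds to the rows of the large minor. For $f\in\mathcal T_j$, Cauchy–Schwarz applied to the Fourier coefficients in $v''$ gives

$$\max_{v''}f(v',v'')^2\le C2^{j(d-\gamma)}\int f(v',v'')^2\,dv''.$$

Fix the coordinates of $t$ outside the columns of the minor. The map from the remaining coordinates to $v'$ is affine, with Jacobian at least $\epsilon$. Hence

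$$\int_{\Theta_*}f(x+zt)^2\,dt\le C2^{j(d-\gamma)}\|f\|_{L^2}^2.$$

Differentiation maps $\mathcal T_j$ to itself with norm at most $C2^j$. So for each multi-index $\iota\in\{0,1\}^p$, the map $f\mapsto\partial_t^\iota[A_t^\circ f(V_t)]$ from $\mathcal T_j$ to $L^2(\Theta_*)$ has norm at most $C2^{j|\iota|+j(d-\gamma)/2}$. It has mean zero by (8).

Applying the one-dimensional Sobolev inequality in each coordinate gives, for $Q\in\mathcal Q_j$,

$$\sup_Q|F|^2\le C\sum_{\iota\in\{0,1\}^p}2^{j(p-2|\iota|)}\int_Q|\partial^\iota F|^2.$$

Combining this with Lemma 1,

$$E\sup_{f\in\mathcal T_j,\ \|f\|_\infty\le1}\ n\sum_{Q\in\mathcal Q_j,\ Q\subset\Theta_*}\sup_Q|F_f|^2\le Cj\,2^{j(p+d-\gamma)}.\tag{9}$$

By Markov's inequality and a union bound, the random quantity in (9) is $O_p(\ell^2)2^{j(p+d-\gamma)}$, uniformly over $j_0\le j\le\ell$.

There are polynomially many points in $2^{-k_1}\mathbb Z^p\cap\Theta_*$ and polynomially many trigonometric basis functions in $\mathcal T_\ell$. Hoeffding's inequality bounds $|F_f(t)|$ by $O_p(\sqrt{\ell/n})$ over all these pairs. Cauchy–Schwarz then gives, uniformly over these points and over $j\le\ell$,

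$$n|F_f(t)|^2\le O_p(\ell)\,2^{jd}\|f\|_\infty^2,\qquad f\in\mathcal T_j.\tag{10}$$

*Differencing.* Let $K_b$ be a smooth, symmetric, compactly supported probability kernel with window $b$, where $b^{-(2d+p+1)}=n^{1/(2d+4)}$. With $\bar\chi=|\chi|/E|\chi|$, define

$$\xi_t(v)=P_n[A_t^\circ K_b(v-V_t)],\qquad u^\circ(t)=A_t^\circ-\xi_t(V_t)\bar\chi(Z)/g_\epsilon.$$

The summands of $\xi$ have mean zero. Their derivatives in $(t,v)$ of order at most $d+p+1$ are bounded by $Cb^{-(2d+p+1)}$. Computing variances and using Sobolev embedding, we find that $\xi$ and its first derivatives are uniformly $O_p(n^{-1/2+1/(2d+4)})$. Since $A_t^\circ$ is Lipschitz in $t$, the first claim follows.

For large $n$, (8) applies to $\varphi=\xi_tf$, with $\xi_t$ held fixed. Also $\int\xi_tf=F_{K_b*f}(t)$. Consequently

$$P_n[u^\circ(t)f(V_t)]=F_{f-K_b*f}(t)-(P_n-P)\big[(\xi_tf)(V_t)\bar\chi/g_\epsilon\big].\tag{11}$$

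Let $f\in\mathcal T_j$ with $\|f\|_\infty\le1$. By Bernstein's inequality, $f$ has Lipschitz constant at most $C2^j$. Lemma 2, applied to a multiple of $\xi_tf$, bounds the last term of (11) by

$$2^jO_p(n^{-1/2-1/(2d+4)}),$$

uniformly in $t$, $f$ and $j$. This is $o_p(2^j\tau)$. The function $f-K_b*f$ belongs to $\mathcal T_j$ and is bounded by 2. Hence (9) and (10) give (3) and (4).

For $j=j_0$, we have $2^{j_0}=n^{o(1)}$ and $\|f-K_b*f\|_\infty\le C2^{j_0}b$. By (10) and the preceding bound, both terms of (11) are $O_p(n^{-1/2-c})$. This gives (2). ∎

**Lemma 5 (Pilot).** For some $c>0$, $|\tilde\theta-\theta_0|=O_p(n^{-c})$. Also $\|\hat\nu-\sigma^2\|_P+\|\hat a-D\|_P=o_p(1)$.

**Proof.** For a candidate $(t,f)$ in D5), put $F=f(V_t)-M(V)$, and let $\tilde F$ correspond to the minimizer. Least squares gives $\tilde P\tilde F^2\le2\tilde P[\varepsilon\tilde F]$. The pilot sample has at least $\sqrt n$ observations. Lemma 2, applied to $\varepsilon F$ and $F^2$, shows that $\tilde P\tilde F^2$ and $\|\tilde F\|_P^2$ are $O_p(n^{-2c})$.

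By Lemma 3, choose a smooth instrument with $E[A^\circ_{\theta_0}D']$ nonsingular. By (8) and dominated convergence, as $t\to\theta_0$,

$$E[A_t^\circ F]=E[A_t^\circ\{M(V_t)-M(V)\}]=\{E[A^\circ_{\theta_0}D']+o(1)\}(t-\theta_0).$$

The middle expression does not involve $f$. Thus $|t-\theta_0|\le C\|F\|_P$ for $t$ near $\theta_0$. Away from $\theta_0$, the same bound follows from identification and the Arzelà–Ascoli theorem. Hence both $|\tilde\theta-\theta_0|$ and $\|\tilde M(V)-M(V)\|_P$ are $O_p(n^{-c})$.

Next, the density of $V$ is bounded below on a ball around almost every realized value of $V$. To see this, take a rational ball and an integer $k$, and consider the set of $z$ for which $g(\cdot-z\theta_0\mid z)\ge1/k$ almost everywhere on the ball. If this set has positive probability, the density of $V$ is bounded below on the ball. There are countably many such sets, so the null ones can be discarded, and A3) gives the claim.

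Fix $0<c'<c$, and consider candidates with $|t-\theta_0|+\|f(V)-M(V)\|_P\le n^{-c'}$. On a ball as above, the Lipschitz function $f-M$ has $L^2$ norm $O(n^{-c'})$. It is therefore uniformly $O(n^{-2c'/(d+2)})=o(1/\ell)$. It follows that the difference quotients in D5) converge to $D(w)$ for almost every $w$, boundedly and uniformly over these candidates. Hence $\tilde P|\tilde D-D|^2=o_p(1)$. Also $\tilde P|\tilde\varepsilon^2-\varepsilon^2|=o_p(1)$.

Apart from terms free of $(\nu,a)$, the selection criterion is thus uniformly within $o_p(1)$ of

$$\tilde P[\nu^2-2\nu\varepsilon^2+|a|^2-2a'D].$$

Truncating $\varepsilon^2$ at a fixed level and using Chebyshev's inequality shows that this converges to its mean, uniformly over the $\ell$ pairs. The mean is $\|\nu-\sigma^2\|_P^2+\|a-D\|_P^2$ plus a constant. The enumeration has $(\sigma^2,D)$ in its $L^2(P)$ closure, so the result follows. ∎

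**Lemma 6 (Convergence of the Weights).** We have $\max_{\mathcal G}\|\hat u(t)\|_n\le C$, $\ \max_{\mathcal G}\|\hat u(t)-A\|_n=o_p(1)$, and $\hat{\mathcal I}\to_p\mathcal I$.

**Proof.** Let $\Phi(u)=P_n[\hat\nu|u|^2-2u'\hat a]$. Since zero is feasible, $\Phi(\hat u(t))\le0$ for all $t$, which gives the first bound. Next,

$$\Phi(\hat u(t))-\Phi(A)=P_n[\hat\nu|\hat u(t)-A|^2]+2P_n[(\hat u(t)-A)'(\hat\nu A-\hat a)].\tag{12}$$

By Lemmas 4 and 5, we may compare $\hat u$ with $u^\circ$. The left side is then at most $C\|A^\circ_{\theta_0}-A\|_P+o_p(1)$, uniformly in $t$, for any smooth instrument within distance one of $A$. By Lemma 3, its positive part is uniformly $o_p(1)$.

Lemma 5 and the independence of the two samples give $\|\hat\nu A-\hat a+\pi(V)\|_n=o_p(1)$. Also $P_n[A'\pi(V)]\to_p0$.

Approximate $\pi(V)$ in $L^2(P)$ by $f(V)$, where $f$ is a fixed vector of trigonometric polynomials. Constraint (2) gives $\max_{\mathcal G}|P_n[\hat u(t)'f(V_t)]|\to0$, and $f(V_t)-f(V)\to0$ uniformly on $\mathcal G$ in probability. Since the approximation can be made arbitrarily close, $\max_{\mathcal G}|P_n[\hat u(t)'\pi(V)]|=o_p(1)$.

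The last term of (12) is therefore uniformly $o_p(1)$, and $\hat\nu\ge1/L$ gives the second claim. The third follows from the second, Lemma 5 and the law of large numbers. ∎

The final lemma uses the setting of the proof of Theorem 2. Its link is a sum of many shifted copies of a pattern hidden in the density. Each copy conceals a small change of the parameter in a different part of $\Theta$.

Fix $0<\rho<\min(\gamma,d-2s)$. Let $h$ be a power of two with $h^{-d}\asymp N\log^3N$, and put $H=h^{\rho/\gamma}$. Use orthonormal coordinates on $\mathbb R^p$ in which the last $p-\gamma$ axes span $\ker z_0$.

For each point $\vartheta_j$ of $H\mathbb Z^\gamma\times\{0\}$, let $U_j$ be the open slab on which each of the first $\gamma$ coordinates is within $c_0h$ of the corresponding coordinate of $\vartheta_j$. Choose $c_0$ so that $|z_0(\theta-\vartheta_j)|\le h/2$ on $U_j$. The union $U$ of the slabs occupies a fraction $\lambda=(2c_0h/H)^\gamma$ of space.

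**Lemma 7 (One Perturbation).** Let $g_*$ be a positive dyadic step density on $\mathcal X$, let $M_*\in C_c^\infty$, and let $0<\eta<1/2$. For large $N$ there are $g$ and $M$ of the same kinds, with $|g/g_*-1|\le\eta$ and $\|M-M_*\|_s=o(1)$, such that

$$\int_{U\cap\Theta}\mathrm{Pr}_{\theta,g,M}\big(\sqrt N|\bar\theta_N-\theta|\le1/\eta\big)\,d\theta=o(\lambda).$$

**Proof.** Keep the $J=O(h^{-\rho})$ slabs that meet $\Theta$, and put $\Delta=N^{-1/2}\log N$. Since $d-\rho>2s\ge2$, there is $c>0$ such that for large $N$

$$\Delta\sqrt J\,\log^2N\le h^sN^{-c}.\tag{13}$$

*The prior.* Divide $\mathcal X$ into dyadic cubes of side $h$. Within each dyadic cube of side $8h$, pair them as $R_k$ and $R_k'=R_k+4he_1$. Let $\psi_k=1_{R_k}-1_{R_k'}$.

Let $\phi_k$ be smooth, equal to $1$ within distance $h$ of $R_k$ and to $-1$ within distance $h$ of $R_k'$. Choose it with support of diameter $O(h)$ and with derivatives of each order $r$ bounded by $C_rh^{-r}$. Then

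$$\sum_k\psi_k(x)\phi_k(x+y)=1\qquad\text{for almost every }x\in\mathcal X\text{ and all }|y|\le h.\tag{14}$$

Draw independent fair signs $\omega_k$ and independent variables $\delta_j$ uniform on $[-\Delta,\Delta]$. Put $\Xi=\sum_k\omega_k\phi_k$ and $\Lambda(v)=\nabla M_*(v)'(z_0-z_1)\beta/\eta$. Define

$$g=g_*\Big(1+\eta\sum_k\omega_k\psi_k\Big),\qquad M=M_*+\sum_j\delta_jm_j,$$

$$m_j(v)=-\nabla M_*(v)'z_1\beta-\Lambda(v)\,\Xi(v-z_0\vartheta_j).$$

For large $N$, $g_*$ is constant on the cubes of side $8h$, so $g$ is a density.

Condition on $\omega$ and apply Hoeffding's inequality on a polynomially fine net. With probability $1-o(1)$, the derivatives of $M-M_*$ of each order $r\le\lceil s\rceil$ are bounded by $C\Delta\sqrt J(\log N)h^{-r}$. Interpolation and (13) then give

$$\|M-M_*\|_s\le N^{-c}.\tag{15}$$

This remains true, uniformly, when any one $\delta_j$ is held fixed.

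*Two mixtures.* Fix $j$, a point $t$ within $\Delta$ of $U_j\cap\Theta$, and $|\delta|\le\Delta$. Let $\mathbb Q_{t,\delta}$ be the law of the sample when the parameter is $t+\delta\beta$, $\delta_j=\delta$, and the other prior variables are integrated out. We show that, uniformly,

$$\|\mathbb Q_{t,\delta}-\mathbb Q_{t,0}\|_{TV}\to0.\tag{16}$$

The regressors have the same law under both measures. Write $v_i=X_i+Z_it$. By (5), on the event (15) the conditional mean of $Y_i$ is

$$M_*(v_i)+\sum_{l\ne j}\delta_lm_l(v_i)+\delta r_i+O(\Delta^2+\Delta N^{-c}),$$

where

$$r_i=\Lambda(v_i)\{\eta1(Z_i=z_0)-\Xi(v_i-z_0\vartheta_j)\}.$$

The remainder is $o(N^{-1/2})$ and the errors are normal. Dropping the remainder thus changes the law by $o(1)$ in total variation.

Let $\Gamma_l$ be the matrix with entries $-\Lambda(v_i)\phi_k(v_i-z_0\vartheta_l)$. Each row has $O(1)$ nonzero entries. The densities are bounded and $Nh^d\to0$, so with probability $1-o(1)$ every column of every $\Gamma_l$ has $O(\log N)$ nonzero entries. Then $\|\Gamma_l\|^2\le C\log N$.

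By Lemma 1 and (13), the matrix $\Gamma=\sum_{l\ne j}\delta_l\Gamma_l$ satisfies $\|\Gamma\|\le h$ with probability $1-o(1)$. Condition on regressors and on $(\delta_l)_{l\ne j}$ for which these norm bounds hold. After a known vector is subtracted, the outcomes are

$$\Gamma\omega+\delta r+N(0,\mathrm{Id}).$$

*A more informative experiment.* Suppose that we observe instead, with independent noise,

$$T=h\omega+N(0,\mathrm{Id}/2),\qquad Y^*=\delta r+N(0,\mathrm{Id}/2).$$

Adding an independent $N(0,(\mathrm{Id}-h^{-2}\Gamma\Gamma')/2)$ vector to $h^{-1}\Gamma T+Y^*$ reproduces the law of the outcomes. This rule does not involve $\delta$, and neither does the law of $T$. It therefore suffices to compare the conditional laws of $Y^*$ given $T$ and the regressors.

Under this conditioning the $\omega_k$ are independent, with means

$$\bar\omega_k=\tanh\Big(2hT_k+\operatorname{artanh}(\eta)\sum_{i:Z_i=z_0}\psi_k(X_i)\Big).$$

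Let $\bar r$ be the conditional mean of $r$. For a given $i$, except with probability $O(Nh^d)$, no other $X_{i'}$ lies within $Ch$ of $v_i-z_0\vartheta_j$. In that case, each of the $O(1)$ signs that enter $r_i$ has

$$\bar\omega_k=\eta\psi_k(X_i)1(Z_i=z_0)+O(h|T_k|).$$

If $Z_i=z_0$, then $v_i-z_0\vartheta_j$ is within $h$ of $X_i$, so (14) cancels the leading term of $\bar r_i$. If $Z_i\ne z_0$, there is no leading term. Since $r_i$ is bounded,

$$\Delta^2E|\bar r|^2\le C\Delta^2N(h^2+Nh^d)\to0.$$

The shift $\delta\bar r$ is therefore negligible in total variation.

It remains to treat $\delta(r-\bar r)=\delta\Gamma_j(\omega-\bar\omega)$. Let $\zeta_1,\zeta_2$ be conditionally independent copies of $\omega-\bar\omega$, and let $S=2\delta^2\Gamma_j'\Gamma_j$. The chi-square divergence of this normal mixture from $N(0,\mathrm{Id}/2)$ is $E\exp(\zeta_1'S\zeta_2)-1$.

The coordinates of $\zeta_1$ and $\zeta_2$ are independent, with moment generating functions at most $e^{x^2/2}$. Replacing each vector in turn by a standard normal vector gives

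$$E\exp(\zeta_1'S\zeta_2)\le\det(\mathrm{Id}-S^2)^{-1/2}.$$

The right side tends to one, because $\operatorname{tr}S^2\le CN\Delta^4\log^2N\to0$. This proves (16).

*Conclusion.* In the integral over $U_j\cap\Theta$, average over the prior and substitute $\theta=t+\delta_j\beta$. The variable $t$ ranges over a set of volume $O(h^\gamma)$. By (16), we may replace $\mathbb Q_{t,\delta_j}$ by $\mathbb Q_{t,0}$, under which the estimator is independent of $\delta_j$. For any value of the estimator,

$$\mathrm{Pr}\big(\sqrt N|\bar\theta_N-t-\delta_j\beta|\le1/\eta\big)\le\frac1{\eta\sqrt N\Delta}=\frac1{\eta\log N}.$$

Summing over $j$, the prior mean of the integral in the lemma is $o(Jh^\gamma)=o(\lambda)$. Since (15) holds with probability tending to one, some realization of $(g,M)$ has all the required properties. ∎
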